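# The Price of Sharding Anytime Safe Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime safe routers send easy queries to a non-thinking model while keeping the performance loss below a tolerance ε at all times, with probability 1−α. To scale such a router, Yu et al. (2026) suggest splitting it into shards that learn separately. We determine what this costs. Consider G non-communicating shards, each with i.i.d. queries. Their traffic shares are chosen adaptively from a permutation-invariant set of Gaussian width ω that contains equal shares. Fix ε ≤ 1/6, α ≤ 1/10 and a known horizon T ≥ G log²(eG). We show that the minimax number of thinking calls in excess of the shards' own oracles is of order

$$T^{2/3}+\sqrt{GT}+G^{1/3}(\omega T)^{2/3}.$$

This rate is for continuous scores whose conditional mean loss is nondecreasing and Lipschitz in the score quantile, with overall mean at least 2ε. Safety needs none of these regularity conditions. The lower bound holds even for identical replicas. For unknown horizons, suppose that traffic can pause one shard and that shards change their policies only when queried. Then every safe fleet with sublinear excess must certify all its shards simultaneously, and pays at least order $(G\log G)^{1/3}T^{2/3}$. A shared clock removes this requirement.

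## 1 Introduction

A thinking model is expensive, and on many queries a non-thinking model gives an equally good answer. A router chooses between them using an uncertainty score. It learns the loss of the cheap answer only by paying for the expensive one, so evidence of safety has a price.

Yu et al. (2026) introduced *Betting PAC* (B-PAC) reasoning, which adjusts a routing threshold online and controls its risk at all times. Their analysis concerns one router with one state. For services spread over many clusters, their Appendix A.3 proposes a separate betting game for each traffic segment. They do not analyze the safety or cost of the resulting fleet.

The obvious way to make G shards safe is to run each at level α/G. This can be wasteful, because the risk of the service is an average over shards and independent errors cancel. However, traffic can undo the cancellation. Among identical replicas, the one with the most aggressive threshold thinks least, so a load balancer will favor it. This raises the question: *how many extra thinking calls does a safe fleet need when its shards never exchange data?*

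We answer it up to constants under the conditions in the abstract. The freedom of the traffic matters only through its Gaussian width ω. Sharding is free, in order, exactly when $G\lesssim T^{1/3}$ and $\omega\lesssim G^{-1/2}$. In that regime, certifying every shard separately loses a factor of at least order $(G\log G)^{1/3}$.

Our contributions are as follows.

1. We give a router without communication that is anytime safe for arbitrary shard distributions, and bound its excess cost on regular ones (Theorems 4.1 and 4.2).
2. We prove a matching lower bound (Theorem 4.3). It covers every betting rule, estimator and exploration schedule, and allows shared randomness.
3. We show that a shared clock changes the achievable cost by a polynomial factor in G when the horizon is unknown and a shard can be paused (Theorems 5.1 and 5.2).

## 2 Problem Setup

A query is summarized by $(U,l)\in[0,1]^2$. Here U is the uncertainty score and l is the loss of the non-thinking answer relative to the thinking answer. A *policy* $\pi:[0,1]\to[0,1]$ gives the probability of thinking at each score. Shard $g\in\{1,\dots,G\}$ has an unknown query law $P_g$. The *load* and *risk* of a policy on that shard are

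$$q_g(\pi)=\mathbb E_{P_g}[\pi(U)],\qquad R_g(\pi)=\mathbb E_{P_g}[(1-\pi(U))\,l].$$

A *traffic set* W is a closed, permutation-invariant set of probability vectors in $\mathbb R^G$ that contains the uniform vector. Its *Gaussian width* is

$$\omega=\mathbb E\sup_{w\in W}\langle w,Z\rangle,\qquad Z\sim N(0,I_G).$$

Round $t=1,2,\dots$ proceeds as follows.

1. Each shard holds a policy $\pi_{g,t}$. It may depend on t, on that shard's past observations and their times, and on a common random seed independent of the queries.
2. A *W-dispatcher* chooses $w_t\in W$ and draws $g_t\sim w_t$. It may use the laws, the whole past and the current policies.
3. Shard $g_t$ receives a fresh query $(U_t,l_t)\sim P_{g_t}$. It sees $U_t$ and draws $\xi_t\sim\mathrm{Bernoulli}(\pi_{g_t,t}(U_t))$. If $\xi_t=1$, it serves the thinking answer and sees $l_t$.

A *fleet* is a choice of rules in step 1. *Uniform traffic* means that every $w_t$ is uniform. We apply the guarantee of Yu et al. (2026, Definition 2.1) to the service as a whole.

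**Definition 2.1 (Safety).** A fleet is *safe for W* if, for all laws $P_1,\dots,P_G$ and all W-dispatchers,

$$\mathbb P\Big(\forall t\ge1:\ \sum_g w_{t,g}R_g(\pi_{g,t})\le\epsilon\Big)\ge1-\alpha. \tag{1}$$

Let $q_g^*=\inf\{q_g(\pi):R_g(\pi)\le\epsilon\}$. The excess load and the *excess cost* are

$$e_t=\sum_g w_{t,g}\big(q_g(\pi_{g,t})-q_g^*\big),\qquad \mathrm{Reg}_T=\mathbb E\Big[\Big(\sum_{t\le T}e_t\Big)_+\Big].$$

**Definition 2.2 (Regular law).** A law is *L-regular* if U has a continuous distribution function F, the function $\eta(v)=\mathbb E[l\mid F(U)=v]$ is nondecreasing and L-Lipschitz, and $\mathbb E\,l\ge2\epsilon$.

**Remark 2.3 (Benchmark).** The positive part stops a fleet from offsetting its cost with savings made on the event where it is unsafe. When all shards have the same law, $q_g^*$ is the least load of any service with risk at most ε. When they differ, the benchmark gives each shard its own budget ε.

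Throughout, c and C are positive constants that may change from line to line. They are absolute unless stated otherwise.

## 3 Fleet PAC Routing

Each shard chooses a threshold whose risk is nearly unbiased for a common target. The target is lowered just enough to cover the error that remains after traffic has weighted the shards.

### 3.1 Measuring the Traffic Set

Sort a probability vector as $w_{(1)}\ge\dots\ge w_{(G)}$. For $1\le k<G$, put

$$b_k(w)=k\Big(1-\frac kG\Big)\big(w_{(k)}-w_{(k+1)}\big),\qquad z_k=\sqrt{\log\frac{eG}{\min(k,G-k)}},$$

and let

$$\psi=\sup_{w\in W}\sum_{k<G}b_k(w)z_k .$$

The coefficient $b_k$ measures how strongly w favors k shards over the rest. The number $z_k$ measures how far a selected group of that size can stand out from the rest. Lemma A.2 shows that $\psi\asymp\omega$.

### 3.2 Threshold Selection

Given T, set

$$a=\log\frac6\alpha,\qquad \kappa=\sqrt a\Big(\frac3{\sqrt G}+2\psi\Big),\qquad m=\Big\lceil\sqrt{T/G}+(\kappa T/G)^{2/3}\Big\rceil,$$

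$$s=\frac2m+\frac{\kappa}{\sqrt m},\qquad \mu=\epsilon-s .$$

**Algorithm 1 (Fleet PAC routing, run separately by each shard).**

1. If $\mu<0$, always think.
2. Otherwise, think on the shard's first m queries and record $(U_i,l_i)_{i\le m}$.
3. Compute $\hat u=\sup\{u\in\mathbb R:\ m^{-1}\sum_{i\le m}l_i\,\mathbb I\{U_i<u\}\le\mu\}$, which may be infinite.
4. On every later query, think if and only if $U\ge\hat u$.

When κ is small, the margin s is much smaller than the local error scale $m^{-1/2}$. The algorithm then certifies the fleet without certifying any individual shard.

## 4 Theoretical Analysis

We first establish safety, then efficiency, and then the matching lower bound. All proofs are in Appendix A.

### 4.1 Safety

**Theorem 4.1.** For all $\epsilon,\alpha\in(0,1)$, every traffic set W and every $T\ge1$, Algorithm 1 is safe for W.

### 4.2 Efficiency

**Theorem 4.2.** Suppose every $P_g$ is L-regular. Against every W-dispatcher, Algorithm 1 satisfies

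$$\mathrm{Reg}_T\le\mathbb E\sum_{t\le T}(e_t)_+\le C\Big[\sqrt{GT}+a^{1/3}\big(T^{2/3}+G^{1/3}(\omega T)^{2/3}\big)\Big], \tag{2}$$

where C depends only on ε and L.

### 4.3 A Matching Lower Bound

**Theorem 4.3.** Let $\epsilon\le1/6$, $\alpha\le1/10$ and $T\ge G\log^2(eG)$. Suppose a fleet satisfies (1) against every W-dispatcher whenever all shards have the same 1-regular law. Then for some such law, under uniform traffic,

$$\mathrm{Reg}_T\ge c\Big[T^{2/3}+\sqrt{GT}+G^{1/3}(\omega T)^{2/3}\Big].$$

For fixed ε and α in this range and fixed $L\ge1$, the two bounds match for all G, W and $T\ge G\log^2(eG)$.

Replicas that share their state act as a single router and pay $O(T^{2/3})$ under any traffic, by Theorem 4.2 with $G=1$. The other two terms are therefore the price of not communicating. The term $\sqrt{GT}$ arises because scattered thresholds spend the risk budget inefficiently. The last term pays for protection against the dispatcher.

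The proof uses only dispatchers that look at loads. They split traffic evenly until rebalancing would bring the total load below a fixed target, and then they minimize the load. The main step is an imitation argument. A shard with few informative observations sometimes behaves as it would under a nearby law. Since shards are conditionally independent, some of them do so in a typical run. Varying the nearby law forces the loads to have both tails at least as wide as a Gaussian's, up to constants.

## 5 Extension to Unknown Horizons

### 5.1 Shards with a Clock

**Theorem 5.1.** At each time $2^j$, $j\ge0$, let all shards restart Algorithm 1 with horizon $2^j$ and level $\alpha/((j+1)(j+2))$. This fleet is safe for W. On L-regular laws it satisfies (2) for every T, with a replaced by $\log(6\log_2^2(4T)/\alpha)$.

The restart needs no communication, but it changes the policy of a shard that has received no queries. The next result shows that this ability is essential.

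### 5.2 Shards without a Clock

Call a fleet *event-driven* if $\pi_{g,t+1}=\pi_{g,t}$ whenever $g_t\ne g$. Separate copies of B-PAC are event-driven under any betting or exploration schedule indexed by their own query counts.

For $G\ge2$, let $W_{\rm pause}$ consist of the uniform vector and the G vectors that are uniform on $G-1$ shards.

**Theorem 5.2.** Let $W\supseteq W_{\rm pause}$. Suppose an event-driven fleet is safe for W. Suppose also that $\mathrm{Reg}_T=o(T)$ for every common 1-regular law and every W-dispatcher. Then for every such law, under uniform traffic,

$$\mathbb P\big(\exists g,t:\ R_g(\pi_{g,t})>\epsilon\big)\le\alpha. \tag{3}$$

If also $\epsilon\le1/6$ and $\alpha\le1/10$, then for every $T\ge G\log^2(eG)$ some such law gives, under uniform traffic,

$$\mathrm{Reg}_T\ge c\,(G\log G)^{1/3}T^{2/3}.$$

The dispatcher can pause a shard at an unsafe moment and wait. Sublinear excess forces the other shards to give up their margins, after which nothing offsets the paused shard's error.

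The hypotheses can be met. Let each shard run the $G=1$ version of Theorem 5.1 on its own query count, at level α/G. This fleet is safe by a union bound, and its excess is at most G times the single-shard bound (2).

## 6 Examples

The table evaluates the minimax rate under the conditions of Section 4.3, for $G\ge2$.

| Allowed traffic | Width ω | Order of the term added to $T^{2/3}+\sqrt{GT}$ |
|---|---|---|
| Equal shares | $0$ | $0$ |
| One shard may be paused | $\le\sqrt{2\log G}/(G-1)$ | $O(T^{2/3})$ |
| Shares in $[(1-\gamma)/G,(1+\gamma)/G]$, $\gamma\le1$ | $\asymp\gamma$ | $G^{1/3}(\gamma T)^{2/3}$ |
| Shares at most $1/k$, integer $k\le G/2$ | $\asymp\sqrt{\log(eG/k)}$ | $(G\log(eG/k))^{1/3}T^{2/3}$ |
| Unrestricted | $\asymp\sqrt{\log G}$ | $(G\log G)^{1/3}T^{2/3}$ |

In the second row, the supremum defining ω is $\bar Z+\max_g(\bar Z-Z_g)/(G-1)$, where $\bar Z$ is the mean. In the third, its excess over $\bar Z$ lies between $\frac\gamma G\sum_{i\le G/2}|Z_{2i}-Z_{2i-1}|$ and $\frac\gamma G\sum_g|Z_g|$. The last two rows follow from Lemma A.2(iv), applied to the uniform vectors on k shards.

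**Bonferroni correction.** A fleet whose shards are each safe at level α/G is safe for unrestricted traffic. It therefore pays at least the rate in the last row, even when the actual traffic is uniform.

**Value of a clock.** Take $W=W_{\rm pause}$, $T=G^3$ and G large. The fleet of Theorem 5.1 pays $O(G^2(\log\log G)^{1/3})$. Every fleet covered by Theorem 5.2 pays $\Omega(G^{7/3}(\log G)^{1/3})$ in the worst case.

## 7 Related Work

**Anytime safe routing.** The closest work is Yu et al. (2026), from which we take the feedback model, the safety criterion and the proposal to shard. Their efficiency theorem bounds the regret of the bets on a quadratic surrogate, whereas ours counts thinking calls. Xu et al. (2024) give anytime-valid risk control with actively queried labels. Hultberg et al. (2026) study anytime-valid conformal risk control. Baharav et al. (2025) obtain $\tilde O(\sqrt T)$ excess tests under a logistic model. These results concern one learner. The exponent 2/3 for paid exploration is classical in partial monitoring (Cesa-Bianchi et al., 2006). Our contribution is the dependence on G, on W and on the clock.

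**Distributed calibration.** Federated conformal prediction (Lu et al., 2023; Humbert et al., 2023) and federated router training (Askin et al., 2026) combine information from different machines. Zhang et al. (2013) showed that averaging local estimators preserves the centralized rate while their bias stays negligible. Our equal-share upper bound rests on the same idea. The setting here differs in two ways:

1. No aggregate is computed. Each shard deploys its own estimate, and averaging happens only through traffic.
2. The averaging weights may depend on the estimates. This causes selection bias of the kind studied by Russo and Zou (2016).

**Tools.** Lemma A.3 combines the exchangeability argument of conformal risk control (Angelopoulos et al., 2024) with the monotonicity argument of Bates et al. (2021). Lemma A.2(i) is the finite form of the representation of spectral risk measures by tail means (Acerbi, 2002). Estimates like Lemma A.2(iv) are known for Gaussian order statistics (Gordon et al., 2002). Our χ² change of measure is standard; see Brown and Low (1996). We prove the versions we need.

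## 8 Conclusion

For regular query laws, fixed safety parameters and a known horizon in the range of Theorem 4.3, we determined the minimax cost of sharding an anytime safe router. The Gaussian width of the traffic set gives the order of the correction needed for adaptive traffic. When a shard can be paused, event-driven fleets with sublinear excess must pay the full simultaneous correction, and fleets with a clock need not.

**Limitations.** The bounds do not match in ε, α or L. Theorem 5.1 has an iterated logarithm that our lower bound lacks. We assume stationary queries within each shard and symmetric traffic sets. Safety is required in every round, and a constraint on cumulative loss might cost less.

## Appendix A: Technical Proofs

### A.1 Preliminary Lemmas

**Lemma A.1 (Oracle).** For a regular law, let $V=F(U)$, let $v^*$ solve $\int_0^{v^*}\eta=\epsilon$, and put $\lambda=1/\eta(v^*)$ and $\pi^*=\mathbb I\{V\ge v^*\}$. Then $0<\lambda\le1/\epsilon$ and $q^*=1-v^*$. Every policy satisfies

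$$D(\pi):=q(\pi)-q^*+\lambda\big(R(\pi)-\epsilon\big)=\mathbb E\big[\,|\pi-\pi^*|\,|1-\lambda\eta(V)|\,\big]\ge0. \tag{4}$$

*Proof.* Monotonicity gives $\epsilon\le v^*\eta(v^*)\le\eta(v^*)$. Since $R(\pi^*)=\epsilon$,

$$q(\pi)-q(\pi^*)+\lambda(R(\pi)-\epsilon)=\mathbb E[(\pi-\pi^*)(1-\lambda\eta(V))].$$

The two factors have the same sign. Hence $\pi^*$ is optimal and (4) holds. ∎

For $x\in\mathbb R^G$, let $\bar x$ be its mean and let $\Phi(x)=G^{-1}\sum_g e^{x_g^2}$. For $1\le k<G$, let $d_k(x)\ge0$ be the mean of the k largest coordinates minus the mean of the others.

**Lemma A.2 (Traffic).** For every probability vector w and every x:

1. The maximum of $\langle w',x\rangle$ over permutations $w'$ of w equals $\bar x+\sum_kb_k(w)d_k(x)$. Also $\sum_kb_k(w)\le1$.
2. $d_k(x)\ge\frac1{2G}\sum_g|x_g-\bar x|$.
3. $\sup_{w\in W}\langle w,x\rangle\le\bar x+2\psi\sqrt{\max(1,\log\Phi(x))}$.
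4. $c\psi\le\omega\le C\psi$.

We refer to these as (i)–(iv).

*Proof.* (i) The maximum pairs the sorted vectors. Summation by parts gives

$$\sum_iw_{(i)}(x_{(i)}-\bar x)=\sum_{k<G}(w_{(k)}-w_{(k+1)})\sum_{i\le k}(x_{(i)}-\bar x).$$

The inner sum equals $k(1-k/G)d_k(x)$. Moreover, $\sum_kb_k\le\sum_{k<G}k(w_{(k)}-w_{(k+1)})=1-Gw_{(G)}\le1$.

(ii) The mean of the top k coordinates is at least $\bar x$, and the mean of the others is at most $\bar x$. Let p coordinates exceed $\bar x$, and put $M=\frac12\sum_g|x_g-\bar x|$. If $k\le p$, the first mean is at least $\bar x+M/p$. If $k>p$, the second is at most $\bar x-M/(G-p)$. In both cases $d_k\ge M/G$.

(iii) By Jensen's inequality, the mean of $|x_g|$ over any j coordinates is at most

$$\sqrt{\log(G\Phi(x)/j)}\le\sqrt{\log(eG/j)}\,\sqrt{\max(1,\log\Phi(x))}.$$

Use this with $j=k$ and $j=G-k$ to bound $d_k$, and apply (i).

(iv) For the upper bound, apply (iii) to $Z/2$. We have $\sqrt{\max(1,\log\Phi)}\le\Phi$ and $\mathbb E\Phi(Z/2)=\sqrt2$.

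For the lower bound, (i) and permutation invariance reduce the claim to $\mathbb E d_k(Z)\ge cz_k$. Since $d_k(Z)=d_{G-k}(-Z)$, assume $k\le G/2$. Form k disjoint groups of size $\lfloor G/k\rfloor\ge2$. Then $d_k(Z)$ is at least the mean of the group maxima minus $\bar Z$. The expected maximum of $j\ge2$ independent standard normals is at least $c\sqrt{\log j}$, which proves the claim. ∎

Now consider one shard of Algorithm 1 with $\mu\ge0$ and an arbitrary law. By randomizing within atoms, write $U=F^{-1}(V)$ with V uniform on $[0,1]$. For $v\in[0,2]$, define

$$\ell_i(v)=l_i\,\mathbb I\{V_i<v\}+(v-1)_+,\qquad r(v)=\mathbb E\,\ell_1(v),$$

$$\hat v=\max\Big\{v\in[0,2]:\sum_{i\le m}\ell_i(v)\le m\mu\Big\},\qquad \delta=r(\hat v)-\mu.$$

The maximum exists by left continuity. The function r is continuous and nondecreasing, with $r(0)=0$ and $1\le r(2)\le2$. In particular $|\delta|\le2$. The extension beyond $v=1$ serves only to give δ a two-sided tail bound.

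**Lemma A.3 (One shard).** The final policy has risk at most $\mu+\delta$. If F is continuous, its load is $1-\min(\hat v,1)$. Moreover,

$$|\mathbb E\delta|\le2/m,\qquad \mathbb P(|\delta|>x)\le2e^{-2mx^2}\quad(x>0).$$

*Proof.* If $\sum_il_i\le m\mu$, then $\hat u=\infty$ and $\hat v\ge1$. The load is 0 and the risk is $r(1)\le r(\hat v)$.

Otherwise, order the sample by V and take the first point at which the cumulative loss exceeds $m\mu$. Its V-value is $\hat v$ and its score is $\hat u=F^{-1}(\hat v)$. Thus $U<\hat u$ implies $V<\hat v$. The two events agree almost surely if F is continuous. This proves the first two claims.

If $\delta>x$, then $\hat v$ exceeds a fixed point v with $r(v)=\mu+x$, so $m^{-1}\sum_i\ell_i(v)\le r(v)-x$. If $\delta<-x$, then $\hat v$ is below a fixed point v with $r(v)=\mu-x$, so $m^{-1}\sum_i\ell_i(v)>r(v)+x$. At fixed v, each $\ell_i(v)$ lies in an interval of length one. Hoeffding's inequality gives the tail bound.

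For the mean, add an independent curve $\ell_{m+1}$ and put $S=\sum_{i\le m+1}\ell_i$. Let $v^-$ and $v^+$ be the largest points of $[0,2]$ with $S\le m\mu$ and $S\le m\mu+2$, respectively. Since $0\le\ell_{m+1}\le2$, we have $v^-\le\hat v\le v^+$. Almost surely the jumps of S are at most one, and $S(2)>m\mu$. Hence $S(v^-)\ge m\mu-1$.

Both $v^\pm$ are symmetric functions of the $m+1$ curves, so $\mathbb E\ell_{m+1}(v^\pm)=\mathbb ES(v^\pm)/(m+1)$. Therefore

$$\frac{m\mu-1}{m+1}\le\mathbb E\,\ell_{m+1}(\hat v)=\mathbb E\,r(\hat v)\le\frac{m\mu+2}{m+1},$$

which gives $|\mathbb E\delta|\le2/m$. ∎

### A.2 Proof of Theorem 4.1

If $\mu<0$, the risk is zero. Otherwise, draw an infinite i.i.d. sequence of queries for each shard in advance, and reveal its next element whenever that shard is chosen. This does not change the law of the process. It defines independent errors $\delta_1,\dots,\delta_G$ that do not depend on the dispatcher. Write δ for this vector.

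A shard that has not finished its first m queries has risk zero. So at every time, the risk of the fleet is at most $\mu+\sup_{w\in W}\langle w,\delta\rangle$.

Let $Y_g=\sqrt m\,\delta_g$. Integrating the tail in Lemma A.3 gives $\mathbb Ee^{Y_g^2}\le3$ and $\mathbb EY_g^{2k}\le2\,k!/2^k$. For an independent copy $Y_g'$, it follows that $\mathbb E(Y_g-Y_g')^{2k}\le2^{k+1}k!$. Using $(2k)!\ge2^k(k!)^2$,

$$\mathbb Ee^{\theta(Y_g-\mathbb EY_g)}\le\mathbb Ee^{\theta(Y_g-Y_g')}\le1+2(e^{\theta^2}-1)\le e^{2\theta^2}.$$

The Chernoff and Markov inequalities now give

$$\mathbb P\big(\bar Y-\mathbb E\bar Y>3\sqrt{a/G}\big)\le e^{-9a/8}\le\alpha/6,\qquad \mathbb P\big(\Phi(Y)>6/\alpha\big)\le\alpha/2.$$

Outside these two events, Lemma A.2(iii) yields

$$\sup_{w\in W}\langle w,\delta\rangle\le\frac2m+\frac{3\sqrt{a/G}+2\psi\sqrt a}{\sqrt m}=s.$$

The risk is then at most $\mu+s=\epsilon$ at all times. ∎

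### A.3 Proof of Theorem 4.2

Constants in this proof may depend on ε and L. If $T<G$, the trivial bound $T\le\sqrt{GT}$ suffices. For $T\ge G$, we show that

$$\mathbb E\sum_{t\le T}(e_t)_+\le Gm+CTs. \tag{5}$$

This is immediate if $s>\epsilon$, so assume $s\le\epsilon$.

Fix a shard. Put $y=\epsilon-r(\hat v)=s-\delta$ and $K=(1+L)/\epsilon^3$. The excess load of its final policy is $f=v^*-\min(\hat v,1)$. We claim that

$$f\le\lambda y+Ky^2. \tag{6}$$

Suppose first that $\hat v\le1$. On $[0,1]$, r is convex with $r(0)=0$ and $r(v^*)=\epsilon$, so $|y|\ge\epsilon|\hat v-v^*|$. The Lipschitz condition gives

$$|y-\eta(v^*)(v^*-\hat v)|\le\tfrac L2(\hat v-v^*)^2\le\frac{Ly^2}{2\epsilon^2}.$$

Multiplying by $\lambda\le1/\epsilon$ proves (6). If $\hat v>1$, then $y\le-\epsilon$ because $\mathbb El\ge2\epsilon$. The right side of (6) is then nonnegative, while $f\le0$.

By (6), $f_g\le Cs+H_g$, where $H_g=-\lambda_g\delta_g+2K\delta_g^2$. The $H_g$ are independent. They satisfy $|H_g|\le K'|\delta_g|$ with $K'=1/\epsilon+4K$. Lemma A.3 gives $|\mathbb EH_g|\le C/m$ and $\operatorname{Var}H_g\le C/m$.

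Apply Lemma A.2(iii) to $\sqrt m\,H/K'$, whose value of Φ is at most $\Phi(Y)$. Since $\mathbb E\Phi(Y)\le3$,

$$\mathbb E\Big(\sup_{w\in W}\langle w,f\rangle\Big)_+\le C\Big(s+\frac1m+\frac1{\sqrt{Gm}}+\frac{\psi}{\sqrt m}\Big)\le Cs.$$

In each round, $e_t$ is at most $\sup_w\langle w,f\rangle$ plus the total share of the shards that have not finished their first m queries. The expected sum of those shares is the expected number of such queries, which is at most $Gm$. This proves (5).

Our choice of m bounds (5) by $C[\sqrt{GT}+G^{1/3}(\kappa T)^{2/3}]$. Substituting κ and using $\psi\le C\omega$ gives (2). ∎

### A.4 Proof of Theorem 4.3

**Step 1: The laws.** For $|h|\le1/50$, let U be uniform on $[0,1]$. Given $U=u$, let l be Bernoulli with mean

$$\eta_h(u)=\epsilon\big[1+4u+\theta_h(1-4u)_+\big],\qquad\theta_h=24h-16h^2.$$

We have $|\theta_h|\le25|h|\le1/2$. Thus $\eta_h$ takes values in $(0,1)$, has slope in $[2\epsilon,6\epsilon]$, and has integral $\epsilon(3+\theta_h/8)\ge2\epsilon$. The law is 1-regular.

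For $u\ge1/4$, $\int_0^u\eta_h=\epsilon(u+2u^2+\theta_h/8)$. Hence

$$v^*=\tfrac12-h,\qquad q^*=\tfrac12+h,\qquad\lambda=\frac1{\epsilon(3-4h)}.$$

The load $q(\pi)=\int_0^1\pi$ does not depend on h. Write $R_h$ and $D_h$ for the risk and the quantity (4) under this law.

On $[0,1/4]$ we have $\eta_h\le2\epsilon$, so $1-\lambda\eta_h\ge0.3$. On $[1/4,1]$ we have $|1-\lambda\eta_h(u)|\ge|u-v^*|$. In particular, $|1-\lambda\eta_h(u)|\ge|u-v^*|/2$ everywhere. Any function $0\le\varphi\le1$ satisfies $\int\varphi(u)|u-v^*|\,du\ge(\int\varphi)^2/4$. Taking $\varphi=|\pi-\pi^*|$ in (4) gives

$$D_h(\pi)\ge\frac14\int_0^{1/4}\pi,\qquad D_h(\pi)\ge\frac18\Big(q(\pi)-\frac12-h\Big)^2. \tag{7}$$

**Step 2: What safety implies.** Let $\mathbb P_h$ describe the run in which all shards have law h and traffic is uniform. Let $\mathcal A_h$ be the event that, for every $t\le T$,

$$\frac1G\sum_gR_h(\pi_{g,t})\le\epsilon\qquad\text{and}\qquad\min_{w\in W}\sum_gw_g\,q(\pi_{g,t})\ge\frac12+h.$$

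Consider the dispatcher that is uniform until the second inequality first fails, and minimizes the load from then on. Couple its run with the uniform run. The policies agree up to and including the first time that either inequality fails.

If the second inequality fails at that time, the chosen shares give load below $q^*$, so the risk exceeds ε by (4). If only the first fails, traffic is still uniform and the risk again exceeds ε. By (1),

$$\mathbb P_h(\mathcal A_h)\ge0.9\qquad\text{for all }|h|\le1/50. \tag{8}$$

The rest of the proof uses safety only through (8).

**Step 3: What low cost implies.** Take any $B>0$ such that $\mathrm{Reg}_T\le B/20$ under every $\mathbb P_h$. It suffices to bound B from below. Put $\Delta=B/T$.

Let $N_g$ count the thinking calls of shard g with $U_t\le1/4$ up to time T, and let $N=\sum_gN_g$. Define

$$\mathcal G_h=\mathcal A_h\cap\Big\{\sum_{t\le T}e_t\le B\Big\}\cap\{N\le80B\},$$

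where $e_t$ is computed with $q^*=1/2+h$. The second event fails with probability at most $1/20$.

On the first two events, (4) gives

$$\frac1G\sum_{g}\sum_{t\le T}D_h(\pi_{g,t})\le B. \tag{9}$$

By (7), the predictable process $A_t=G^{-1}\sum_g\sum_{i\le t}\int_0^{1/4}\pi_{g,i}$ then satisfies $A_T\le4B$. Also,

$$\mathbb E_h\sum_{t\le T}\xi_t\,\mathbb I\{U_t\le1/4\}\,\mathbb I\{A_t\le4B\}\le4B.$$

Markov's inequality gives $\mathbb P_h(N>80B,\ A_T\le4B)\le1/20$. Hence $\mathbb P_h(\mathcal G_h)\ge0.8$.

Define the average saving of shard g relative to oracle h by

$$x^h_g=\frac12+h-\frac1T\sum_{t\le T}q(\pi_{g,t})=x_g^0+h.$$

Fix any $w\in W$. Write $b_k=b_k(w)$ and $\zeta=\sum_kb_k\le1$. On $\mathcal G_h$, averaging the load inequality over time shows that $\langle w',x^h\rangle\le0$ for all $w'\in W$. Also $\sum_te_t=-T\bar x^h$. By Lemma A.2(i), on $\mathcal G_h$,

$$-\Delta\le\bar x^h\le0,\qquad\sum_kb_k\,d_k(x^h)\le\Delta. \tag{10}$$

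By (7), (9) and Jensen's inequality, $G^{-1}\sum_g(x_g^h)^2\le8\Delta$. By (10) and Lemma A.2(ii), $G^{-1}\sum_g|x^h_g-\bar x^h|\le2\Delta/\zeta$. Thus, on $\mathcal G_h$,

$$\frac1G\sum_g|x_g^h|\le\tau:=\min\{\sqrt{8\Delta},\ 3\Delta/\zeta\}, \tag{11}$$

where division by zero gives infinity.

**Step 4: Change of measure.** Let Ξ consist of the seed and $(g_1,\dots,g_T)$. Its law does not depend on h. Given Ξ, the records of different shards are independent, and $x_g^h$ and $N_g$ are functions of the record of shard g.

Only the calls counted by $N_g$ contribute to the likelihood ratio Λ of that record under $\mathbb P_h$ against $\mathbb P_0$. For each such call,

$$\frac{(\eta_h-\eta_0)^2}{\eta_0(1-\eta_0)}\le\frac{(25\epsilon h)^2}{2\epsilon/3}\le160h^2.$$

So the running value of $\Lambda^2e^{-160h^2N_g}$ is a $\mathbb P_0$-supermartingale given Ξ. Let I be an event determined by Ξ and the record, with $I\subseteq\{N_g\le n\}$. Cauchy–Schwarz gives

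$$\mathbb P_h(I\mid\Xi)^2\le e^{160nh^2}\,\mathbb P_0(I\mid\Xi). \tag{12}$$

The same argument applies to the whole run without conditioning, with N in place of $N_g$.

**Step 5: The term $T^{2/3}$.** If $2\Delta>1/50$, then $B\ge T/100$. Otherwise take $h=2\Delta$. By (10), $\mathcal G_h$ and $\mathcal G_0$ are disjoint, so $\mathbb P_0(\mathcal G_h)\le0.2$. The whole-run version of (12) gives

$$0.64\le0.2\exp(160\cdot80B\cdot4\Delta^2).$$

In both cases $B\ge cT^{2/3}$. This proves the theorem for $G<400$, since ω is then bounded. Assume from now on that $G\ge400$.

**Step 6: Imitation.** Put $n=320B/G$.

*Claim.* Let $|h|\le1/50$, and let j be an integer with $1\le j\le\frac G{128}e^{-160nh^2}$. With $\mathbb P_0$-probability at least 0.1, the event $\mathcal G_0$ holds and at least j shards satisfy $|x_g^0+h|\le4\tau$.

To prove this, let $I_g=\{|x_g^h|\le4\tau,\ N_g\le n\}$. On $\mathcal G_h$, each of the two conditions fails for at most $G/4$ shards, by (11) and $N\le80B$. So at least $G/2$ of the events $I_g$ occur.

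With probability at least 0.6 over Ξ, we have $\mathbb P_h(\mathcal G_h\mid\Xi)\ge1/2$. For such Ξ, $\sum_g\mathbb P_h(I_g\mid\Xi)\ge G/4$. By (12) and Cauchy–Schwarz,

$$M:=\sum_g\mathbb P_0(I_g\mid\Xi)\ge\frac G{16}e^{-160nh^2}\ge8j.$$

The $I_g$ are conditionally independent. By Chebyshev's inequality, at least $M/2\ge j$ of them occur with conditional probability at least $1-4/M\ge1/2$. The probability in the claim is therefore at least $0.6\cdot0.5-0.2=0.1$.

**Step 7: The term $\sqrt{GT}$.** Apply the claim with

$$h=\min\{1/50,\ (160n)^{-1/2}\},\qquad j=\lfloor G/400\rfloor\ge G/800.$$

This is allowed because $128e<400$. On the resulting event, (11) for $x^0$ gives $h-4\tau\le800\tau$. Thus

$$\min\{1/50,\ (160n)^{-1/2}\}\le804\,\tau. \tag{13}$$

Since $\tau\le\sqrt{8B/T}$, either $B\ge cT$ or $B^2\ge cGT$. As $T\ge G$, both give $B\ge c\sqrt{GT}$.

The assumption $T\ge G\log^2(eG)$ and (13) now also give

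$$n\ge c\log(eG),\qquad n^{-1/2}\le C\tau. \tag{14}$$

**Step 8: The width term.** We show that for every $1\le k<G$,

$$\frac{z_k}{\sqrt n}\le C\Big(\mathbb E_0\big[\mathbb I_{\mathcal G_0}\,d_k(x^0)\big]+\tau+\Delta\Big). \tag{15}$$

Let $j=\min(k,G-k)$. If $j>G/(128^2e)$, then $z_k\le C$ and (15) follows from (14).

Otherwise take $|h|=c_1z_k/\sqrt n$. By (14) and $z_k^2\le\log(eG)$, an absolute constant $c_1>0$ ensures both $|h|\le1/50$ and $160nh^2\le z_k^2/2$. Then

$$\frac G{128}e^{-160nh^2}\ge\frac1{128}\sqrt{Gj/e}\ge j,$$

so the claim applies for either sign of h.

- If $k\le G/2$, choose $h<0$. On the event of the claim, the top k coordinates of $x^0$ have mean at least $|h|-4\tau$. The others have mean at most $\bar x^0\le0$.
- If $k>G/2$, choose $h>0$. On that event, the bottom $G-k$ coordinates have mean at most $-|h|+4\tau$. The others have mean at least $\bar x^0\ge-\Delta$.

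In both cases $d_k(x^0)\ge|h|-4\tau-\Delta$ on a subset of $\mathcal G_0$ of probability at least 0.1. Since $d_k\ge0$ always, (15) follows.

Multiply (15) by $b_k$ and sum over k. By (10), $\zeta\tau\le3\Delta$ and $\zeta\le1$,

$$n^{-1/2}\sum_kb_k(w)z_k\le C\Delta.$$

Neither n nor Δ depends on w. Taking the supremum over W gives $\psi\sqrt{G/B}\le CB/T$. By Lemma A.2(iv), $B\ge cG^{1/3}(\omega T)^{2/3}$. Together with Steps 5 and 7, this proves the theorem. ∎

### A.5 Proof of Theorem 5.1

Each epoch uses fresh queries, so Theorems 4.1 and 4.2 apply conditionally on the earlier epochs. The levels sum to α, which gives safety.

The epochs that start by time T have $2^j\le T$ and $(j+1)(j+2)\le\log_2^2(4T)$. Bound (2) controls a sum of nonnegative terms, so it also covers an unfinished epoch. Summing the geometric series in $2^{j/2}$ and $2^{2j/3}$ gives the result. ∎

### A.6 Proof of Theorem 5.2

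Fix a common 1-regular law. Define a dispatcher as follows. It uses uniform traffic until the first time σ at which some shard g has risk $\epsilon+y$ with $y>0$, taking the smallest such g. At each $t\ge\sigma$, it checks whether uniform shares would give risk above ε. If so, it uses uniform shares from then on, and the risk constraint is violated at time t. If not, it pauses g and splits traffic evenly among the other shards.

Suppose that $\sigma<\infty$ and no violation ever occurs. Then g is paused forever. Its risk stays at $\epsilon+y$, because the fleet is event-driven. At every $t\ge\sigma$, the mean risk of the other shards is therefore at most $\epsilon-y/(G-1)$. By (4),

$$e_t\ge\frac{\lambda y}{G-1}\qquad(t\ge\sigma),$$

so $\liminf_TT^{-1}\sum_{t\le T}e_t>0$. Fatou's lemma and $\mathrm{Reg}_T=o(T)$ show that this event has probability zero.

Thus a violation occurs almost surely on $\{\sigma<\infty\}$, and safety gives $\mathbb P(\sigma<\infty)\le\alpha$. The time σ has the same law under uniform traffic. This proves (3).

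Now apply (3) to the laws of Section A.4. If every shard has risk at most ε at all times, then by (4) every shard has load at least $1/2+h$ at all times. Hence (8) holds with W replaced by the whole probability simplex. Steps 3–8 apply to that traffic set, whose width is $\mathbb E\max_gZ_g\ge c\sqrt{\log G}$. They give $\mathrm{Reg}_T\ge c(G\log G)^{1/3}T^{2/3}$ for one of these laws. ∎
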